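\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of a Corrected Pointwise Second-Order Condition for
Stochastic Recursive Systems under Convex Control Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

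\begin{abstract}
This paper concerns the pointwise second-order necessary condition stated by
L.~Zhang for forward-backward control systems whose optimal regular control
takes values in a bounded convex set and is singular in the classical sense. A
scalar example shows that the condition is false as printed, because terms are
missing from its mixed second-order coefficient. We restore these terms, which
vanish if the generator is independent of $z$ or the diffusion is independent
of the control, and give a short proof of the resulting theorem. We use Zhang's
smoothness assumptions and Zhang's boundedness and Malliavin regularity
assumption, now applied to the restored coefficient. We also require the first
adjoint process to have a moment of some order above two, where the original
argument takes all moments for granted. The proof has two steps. One exact
linear backward equation gives the second variation of the cost. One
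integration by parts on Wiener space, averaged over the starting time of a
spike, then gives the pointwise inequality.
\end{abstract}

\section{Introduction}

Control by a process of finite variation goes back to Bather and Chernoff
\cite{BC}. L.~Zhang \cite{Z} combined such a control with a regular one and
with a recursive cost, that is, a cost given by a backward stochastic
differential equation (BSDE for short). The system is
\begin{equation}
\left\{
\begin{array}{rcl}
\mathrm{d}x(t)&=&b(t,x(t),u(t))\dd t+\sigma(t,x(t),u(t))\dd W(t)+G(t)\dd\xi(t),\\
\mathrm{d}y(t)&=&-f(t,x(t),y(t),z(t),u(t))\dd t+z(t)\dd W(t)-K\dd\xi(t),\\
x(0)&=&x_0,\qquad y(T)=\Phi(x(T)),
\end{array}
\right.\label{state}
\end{equation}
and the quantity to be minimized is $J(u,\xi)=y(0)$. The word ``singular'' has
two meanings here:
\begin{itemize}
\item the nondecreasing process $\xi$ is the \emph{singular control};
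\item the regular control $u$ is \emph{singular in the classical sense} if the
usual first- and second-order tests on the Hamiltonian degenerate along it
(Definition \ref{sing}).
\end{itemize}
In the second situation a further necessary condition is wanted.

For nonrecursive costs, Tang \cite{T} proved a pointwise second-order maximum
principle with uncontrolled diffusion. Bonnans and Silva \cite{BS} allowed the
control in the diffusion and obtained a condition in integral form. Making it
pointwise is delicate: a spike of length $h$ produces a term whose obvious
bound is $h^{3/2}$, while the information sought is of order $h^2$. H.~Zhang and
X.~Zhang \cite{ZZ} resolved this. They represent the first variation through a
fundamental matrix and its inverse, apply martingale representation and the
Clark--Ocone formula, and pass to the limit at almost every time along a
subsequence. Their method was carried to nonconvex constraints by Frankowska,
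Zhang and Zhang \cite{FZZ}, and to evolution equations by L\"u, Zhang and Zhang
\cite{LZZ}. Jing \cite{J} considered model uncertainty.

For recursive costs, Peng \cite{P} obtained the local maximum principle and Hu
\cite{H} the global one. Dong and Meng \cite{DM} gave a second-order condition
with uncontrolled diffusion. The main theorem of \cite{Z} (Theorem 21 there;
all our comments refer to the arXiv text) is a pointwise condition for
(\ref{state}) with controlled diffusion. Its proof expands $x$, $y$ and $z$ to
second order in the manner of \cite{H}, and then refers to \cite{ZZ} for the
pointwise step.

Theorem \ref{main} below is that theorem with two amendments. First, the
coefficient $\bH$ of \cite{Z} is replaced, in hypothesis and conclusion, by the
coefficient $\bS$ of (\ref{S}). A change is unavoidable, since Example
\ref{ex} refutes the printed statement. The two coefficients agree when $f$ is
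independent of $z$ or $\sigma$ is independent of $u$. Second, \cite{Z} uses
moments of all orders of the adjoint processes without listing them as a
hypothesis. We state the weaker condition that we need as (A0). Both halves of
the proof become shorter:
\begin{itemize}
\item The exact increments of the state satisfy one linear BSDE, whose free
term is a Taylor remainder of the Hamiltonian. It yields both the first
variation of $(y,z)$ and the second variation of the cost. No second variation
of $x$, $y$ or $z$ is introduced.
\item Malliavin duality is applied directly to the variational equation, for a
spike placed on the event where the desired inequality fails. After integration
over the starting time, only $L^2$ limits remain. No fundamental matrix,
representation kernel, Lebesgue point or subsequence is needed.
\end{itemize}

Several ingredients are borrowed. The adjoint equations, and the idea of
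correcting the increments of $y$ and $z$ by adjoint terms, are Hu's \cite{H}.
Pairing the adjoint process with an exact increment is familiar from
sufficiency proofs \cite[Chapter 3]{YZ}, and the Hessian form of the second
variation appears in \cite{BS}. Meyer-Brandis, \O ksendal and Zhou \cite{MOZ}
used Malliavin duality with short perturbations for first-order conditions. An
integration over the starting time occurs in \cite[Lemma 2.1]{ZZ}, where it
serves to extract a subsequence; here it is applied to the optimality
inequality itself.

Section \ref{s2} fixes the assumptions and the standard tools. Section \ref{s3}
contains the theorem, its proof and the example, and Section \ref{s4} comments
on the scope. Two routine lemmas are proved in the Appendix. No result of
\cite{Z} or \cite{ZZ} is used.

\section{Preliminaries and Notations}\label{s2}

Let $W$ be a one-dimensional Brownian motion on
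$(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration
$\{\mathcal F_t\}$. For $\alpha\ge1$, the spaces $\cS^\alpha$ and $\cM^\alpha$
consist of the progressively measurable processes for which, respectively,
\[
\|\varphi\|_{\cS^\alpha}=\Big\|\sup_{t\le T}|\varphi(t)|\Big\|_{L^\alpha(\Omega)},
\qquad
\|\varphi\|_{\cM^\alpha}
=\Big\|\Big(\int_0^T|\varphi(t)|^2\dd t\Big)^{1/2}\Big\|_{L^\alpha(\Omega)}
\]
is finite. An It\^o integral with integrand in $\cM^1$ has mean zero. Gradients
of scalar functions are columns, and constants $C$ may change between lines.

Fix a nonempty bounded convex set $U\subset\R^k$. Let $\mathcal U_1$ be the set
of progressively measurable $U$-valued processes. Let $\mathcal U_2$ be the set
of adapted, left-continuous, componentwise nondecreasing $\R^m$-valued
processes with $\xi(0)=0$ and $\E|\xi(T)|^2<\infty$. In (\ref{state}), $x$ is
$\R^n$-valued, $y$ and $z$ are scalar, $G$ is a bounded Borel matrix function
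and $K$ is a constant row vector. We write $\theta=(x,y,z,u)$, and $D$, $D^2$
for the gradient and Hessian in $\theta$. The coefficients are Borel and
satisfy, uniformly in $t$, the following parts of the assumptions of \cite{Z}.

\begin{description}
\item[(A1)] $b$ and $\sigma$ are $C^2$ in $(x,u)$ with Lipschitz Hessians,
$b_x$ and $\sigma_x$ are bounded, and $|b|+|\sigma|\le C(1+|x|+|u|)$.
\item[(A2)] $f$ is $C^2$ in $\theta$, $f(t,0)$ and $Df$ are bounded, and $D^2f$
is Lipschitz. $\Phi$ is $C^2$ with bounded Hessian.
\end{description}

\begin{lemma}\label{der}
Under \emph{(A1)--(A2)}, $D^2f$ is bounded. For $l=b,\sigma$, the derivatives
$l_{xx}$ and $l_{xu}$ are bounded, and $|l_u|+|l_{uu}|\le C(1+|x|)$ for $u\in U$.
\end{lemma}

This is proved in the Appendix. We use two standard estimates. If an It\^o
process $X$ starts at $0$ and its drift and diffusion are bounded in norm by
$C|X|+g$, then the Burkholder--Davis--Gundy and Gronwall inequalities give
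\begin{equation}
\|X\|_{\cS^\kappa}\le C_\kappa\|g\|_{\cM^\kappa},\qquad\kappa\ge2.\label{sde}
\end{equation}
The second is from Briand et al.\ \cite[Proposition 3.2 and Theorem 4.2]{B}.

\begin{lemma}\label{bsde}
Let $\alpha>1$, let $g(t,Y,Z)$ be progressively measurable and uniformly
Lipschitz in $(Y,Z)$, and let $\vartheta$ be $\mathcal F_T$-measurable. Suppose
that $\varrho=|\vartheta|+\int_0^T|g(t,0,0)|\dd t\in L^\alpha$. Then the
(possibly vector-valued) BSDE $-\mathrm{d}Y=g(t,Y,Z)\dd t-Z\dd W$,
$Y(T)=\vartheta$, has exactly one solution in $\cS^\alpha\times\cM^\alpha$, and
\[
\|Y\|_{\cS^\alpha}+\|Z\|_{\cM^\alpha}\le C\|\varrho\|_{L^\alpha},
\]
where $C$ depends only on $\alpha$, $T$ and the Lipschitz constant.
\end{lemma}

As in \cite{Z}, solutions of (\ref{state}) are taken in
$\cS^2\times\cS^2\times\cM^2$. For
$(u,\xi)\in\mathcal U_1\times\mathcal U_2$ we always have $x\in\cS^2$. By Lemma
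\ref{bsde}, applied to $y+K\xi$, a solution exists precisely when
$\Phi(x(T))\in L^2$, and it is unique. We call such pairs \emph{admissible}.

Let $\cD$ be the Malliavin derivative, with domain $\mathbb D^{1,2}$. We need
three facts from \cite[Sections 1.2 and 1.3]{N}.
\begin{itemize}
\item If $F\in\mathbb D^{1,2}$ is $\mathcal F_t$-measurable, so is $\cD_sF$ for
a.e.\ $s$.
\item A product of two bounded elements of $\mathbb D^{1,2}$ lies in
$\mathbb D^{1,2}$ and obeys the Leibniz rule.
\item For $F\in\mathbb D^{1,2}$ and $g\in\cM^2$,
\begin{equation}
\E\Big\langle F,\int_0^tg(s)\dd W(s)\Big\rangle
=\E\int_0^t\ip{\cD_sF}{g(s)}\dd s.\label{dual}
\end{equation}
\end{itemize}
The class $\mathbb L^{1,2}_{2,\mathbb F}$ of \cite{ZZ,Z} is defined as follows.
Its elements are the $\varphi\in\cM^2$ such that $\varphi(t)\in\mathbb D^{1,2}$
for a.e.\ $t$, $\cD_s\varphi(t)$ belongs to $L^2([0,T]^2\times\Omega)$, and
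there is $\nabla\varphi\in L^2([0,T]\times\Omega)$ with
\begin{equation}
\rho_\varphi(h):=\int_0^T\sup_{s<t<(s+h)\wedge T}
\E|\cD_s\varphi(t)-\nabla\varphi(s)|^2\dd s\longrightarrow0
\quad\text{as }h\downarrow0,\label{trace}
\end{equation}
the integrand being measurable. By the first fact and right continuity of the
filtration, $\nabla\varphi(s)$ is $\mathcal F_s$-measurable for a.e.\ $s$.

\section{Second-Order Conditions for Singular Optimal Controls}\label{s3}

Let $(\bar u,\bar\xi)$ minimize $J$ over the admissible pairs, and put
$\bar\Theta=(\bar x,\bar y,\bar z,\bar u)$. A derivative written without a
spatial argument is evaluated along $\bar\Theta$. We assume:

\begin{description}
\item[(A0)] $\Phi_x(\bar x(T))\in L^\beta$ for some $\beta>2$.
\end{description}

\begin{remark}
In \cite[proof of Lemma 11]{Z} the adjoint processes are asserted to have
moments of every order, which includes (A0) for every $\beta$. Square
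integrability of $\bar\xi(T)$ does not by itself give this. It makes the free
term of (\ref{adj2}) below merely integrable, so that Lemma \ref{bsde} does not
even define $(P,Q)$. Condition (A0) is automatic in each of these cases:
\begin{itemize}
\item $\bar\xi(T)$ has a moment of order above two, for instance $\bar\xi=0$;
\item $\Phi$ is Lipschitz;
\item $\Phi$ is bounded below, since then $|\Phi_x|^2\le C(\Phi-\inf\Phi)$ and
$\beta=4$ works.
\end{itemize}
\end{remark}

\subsection{Adjoint Equations}

Define $\chi$ and $(p,q)$ by
\begin{align}
\mathrm{d}\chi&=\chi(f_y\dd t+f_z\dd W),&\chi(0)&=1,\notag\\
-\mathrm{d}p&=\big[b_x^\top p+\sigma_x^\top(q+f_zp)+f_x+f_yp+f_zq\big]\dd t-q\dd W,
&p(T)&=\Phi_x(\bar x(T)).\label{adj1}
\end{align}
Then $\chi$ is positive and lies in every $\cS^\kappa$, and
$(p,q)\in\cS^\beta\times\cM^\beta$. Our Hamiltonian is
\[
\hH(t,\theta)=\ip{p(t)}{b(t,x,u)}+\ip{q(t)+f_z(t)p(t)}{\sigma(t,x,u)}+f(t,\theta),
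\]
in which $f_z(t)=f_z(t,\bar\Theta(t))$ does not vary with $\theta$. Introduce
two matrices with block rows indexed by $x,y,z,u$:
\[
M=\begin{pmatrix}I_n\\p^\top\\(\sigma_x^\top p+q)^\top\\0\end{pmatrix},\qquad
N=\begin{pmatrix}0\\0\\p^\top\sigma_u\\I_k\end{pmatrix}.
\]
With the abbreviation $\Lambda=Q+f_zP$, the second adjoint equation is
\begin{equation}
\begin{aligned}
-\mathrm{d}P={}&\big[b_x^\top P+Pb_x+\sigma_x^\top P\sigma_x
+\sigma_x^\top\Lambda+\Lambda\sigma_x+f_yP+f_zQ+M^\top D^2\hH\,M\big]\dd t-Q\dd W,\\
P(T)={}&\Phi_{xx}(\bar x(T)).
\end{aligned}\label{adj2}
\end{equation}
Since $|M^\top D^2\hH\,M|\le C(1+|p|^2+|q|^2)$, it has a unique solution in
$\cS^{\beta/2}\times\cM^{\beta/2}$, which is symmetric by uniqueness. Equations
(\ref{adj1}) and (\ref{adj2}) are those of \cite{H,Z}, except that the factor
$p$ in $f_z\sigma_x^\top p$ is omitted by a misprint in \cite{Z}. The mixed
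coefficient is the $k\times n$ matrix
\begin{equation}
\bS=N^\top D^2\hH\,M+b_u^\top P+\sigma_u^\top(P\sigma_x+\Lambda).\label{S}
\end{equation}

\begin{definition}\label{sing}
The control $\bar u$ is \emph{singular in the classical sense} if, a.e.\ on
$[0,T]\times\Omega$,
\begin{equation}
\text{(i)}\quad\hH_u=0,\qquad\qquad
\text{(ii)}\quad N^\top D^2\hH\,N+\sigma_u^\top P\sigma_u=0.\label{sc}
\end{equation}
\end{definition}

\begin{remark}\label{compare}
Let $H=\ip pb+\ip q\sigma+f$. Then (i) reads $H_u+f_z\sigma_u^\top p=0$, and
(ii) reads
\[
H_{uu}+f_z\ip p\sigma_{uu}+\sigma_u^\top P\sigma_u+f_{uz}p^\top\sigma_u
+\sigma_u^\top pf_{uz}^\top+f_{zz}\sigma_u^\top pp^\top\sigma_u=0.
\]
These are the conditions of \cite[Definition 12]{Z}, the second one
symmetrized. The coefficient used in \cite{Z}, written as a $k\times n$ matrix,
is
\[
\bH=H_{ux}+b_u^\top P+\sigma_u^\top(P\sigma_x+Q)+f_{uy}p^\top
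+f_{uz}(\sigma_x^\top p+q)^\top.
\]
Multiplying out (\ref{S}) gives
\[
\bS-\bH=f_z\big(\ip p\sigma_{ux}+\sigma_u^\top P\big)
+\sigma_u^\top p\,\big(f_{xz}+f_{yz}p+f_{zz}(\sigma_x^\top p+q)\big)^\top.
\]
Thus $\bS=\bH$ if $f$ is independent of $z$ or $\sigma$ is independent of $u$.
\end{remark}

\subsection{The Integral Condition}

A \emph{direction} is a process $v=u-\bar u$ with $u\in\mathcal U_1$. Its
variational equation is
\begin{equation}
\mathrm{d}x_1=(b_xx_1+b_uv)\dd t+(\sigma_xx_1+\sigma_uv)\dd W,\qquad x_1(0)=0.
\label{var}
\end{equation}
By Lemma \ref{der}, $b_u,\sigma_u\in\cS^2$, so $x_1\in\cS^2$. As $b_u$ and
$\sigma_u$ may be unbounded, we first take $v$ \emph{truncated}: for some
constant $L$, $v(t)=0$ whenever $|\bar x(t)|>L$.

For $0<\eps\le1$, convexity gives $u^\eps=\bar u+\eps v\in\mathcal U_1$. The
prefix $\delta$ denotes the value along the trajectory of $(u^\eps,\bar\xi)$
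minus the value along the optimal one. Thus
$\delta\Theta=(\delta x,\delta y,\delta z,\eps v)$. The terms in
$\mathrm{d}\bar\xi$ cancel in these differences. The following routine bounds
are proved in the Appendix.

\begin{lemma}\label{est}
Assume \emph{(A0)--(A2)}. Let $v$ be truncated, $1<\alpha<\beta/2$ and
$\kappa\ge2$. Then $(u^\eps,\bar\xi)$ is admissible, $b_uv$ and $\sigma_uv$ are
bounded, and $x_1\in\cS^\kappa$. With $C$ independent of $\eps$,
\begin{gather}
|\delta l-l_x\delta x-\eps l_uv|\le C(|\delta x|^2+\eps^2),\qquad l=b,\sigma,
\label{e1}\\
\|\delta x-\eps x_1\|_{\cS^\kappa}\le C\eps^2,\qquad
\|\delta y\|_{\cS^{2\alpha}}+\|\delta z\|_{\cM^{2\alpha}}\le C\eps.\label{e2}
\end{gather}
\end{lemma}

\begin{theorem}\label{integral}
Assume \emph{(A0)--(A2)} and $\chi\bS\in\cM^2$. If the optimal control $\bar u$
is singular in the classical sense, then every direction $v$ satisfies
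\begin{equation}
\E\int_0^T\ip{\chi\bS x_1}{v}\dd t\ge0.\label{int}
\end{equation}
\end{theorem}

\paragraph{Proof.}
We may take $v$ truncated. Indeed, $v1_{\{|\bar x|\le L\}}$ is a direction that
tends boundedly to $v$ as $L\to\infty$, and its first variation tends to $x_1$
in $\cS^2$ by (\ref{sde}). Fix $1<\alpha<\beta/2$.

\smallskip\noindent\emph{Step 1: an exact equation.} Put
\[
\eta=\delta y-\ip p{\delta x},\qquad
\zeta=\delta z-\ip q{\delta x}-\ip p{\delta\sigma},\qquad
R=\delta\hH-\ip{D\hH}{\delta\Theta}.
\]
By It\^o's formula and (\ref{adj1}),
\[
-\mathrm{d}\eta=\big[\delta\hH-f_z\ip p{\delta\sigma}
-\ip{\hH_x+f_yp+f_zq}{\delta x}\big]\dd t-\zeta\dd W.
\]
By (\ref{sc})(i), $\delta\hH=R+\ip{\hH_x}{\delta x}+f_y\delta y+f_z\delta z$.
Hence
\begin{equation}
-\mathrm{d}\eta=(f_y\eta+f_z\zeta+R)\dd t-\zeta\dd W,\qquad
\eta(T)=\delta\Phi-\ip{\Phi_x}{\delta x(T)}.\label{key}
\end{equation}
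Both data are Taylor remainders. By (\ref{e1}) and the boundedness of $D^2f$
and $\Phi_{xx}$,
\begin{equation}
|R|\le C(|p|+|q|)(|\delta x|^2+\eps^2)+C|\delta\Theta|^2,\qquad
|\eta(T)|\le C|\delta x(T)|^2.\label{rem}
\end{equation}
Lemma \ref{est} and H\"older's inequality show that
$(\eta,\zeta)\in\cS^\alpha\times\cM^\alpha$, and that
$|\eta(T)|+\int_0^T|R|\dd t$ is $O(\eps^2)$ in $L^\alpha$. So Lemma \ref{bsde}
gives
\begin{equation}
\|\eta\|_{\cS^\alpha}+\|\zeta\|_{\cM^\alpha}\le C\eps^2.\label{small}
\end{equation}
Moreover $\mathrm{d}(\chi\eta)=-\chi R\dd t+\chi(\zeta+f_z\eta)\dd W$, and the
last integrand is in $\cM^1$. By optimality,
\begin{equation}
0\le\delta y(0)=\eta(0)=\E\Big[\chi(T)\eta(T)+\int_0^T\chi R\dd t\Big].\label{cost}
\end{equation}

\smallskip\noindent\emph{Step 2: the limit.} Insert (\ref{e1}), (\ref{e2}) and
(\ref{small}) into the definitions of $\eta$ and $\zeta$. This gives
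\[
\delta\Theta/\eps\longrightarrow\Theta_1:=Mx_1+Nv\quad\text{in }\cM^\alpha.
\]
The quotients are bounded in $\cM^{2\alpha}$, so they also converge in
$\cM^\gamma$ for $2<\gamma<2\alpha$. Since $\hH$ is $C^2$ in $\theta$, Taylor's
formula shows that $R/\eps^2\to\frac12\ip{D^2\hH\,\Theta_1}{\Theta_1}$ in
measure on $[0,T]\times\Omega$. Likewise
$\eta(T)/\eps^2\to\frac12\ip{\Phi_{xx}x_1(T)}{x_1(T)}$ in probability.

Multiplied by $\chi/\eps^2$, the two bounds in (\ref{rem}) converge in $L^1$,
because $\gamma>2$ while $\chi\in\cS^\kappa$ and $\delta x/\eps\to x_1$ in
$\cS^\kappa$ for every $\kappa$. We may therefore divide (\ref{cost}) by
$\eps^2/2$ and apply Vitali's theorem:
\begin{equation}
0\le\E\Big[\chi(T)\ip{P(T)x_1(T)}{x_1(T)}
+\int_0^T\chi\ip{D^2\hH\,\Theta_1}{\Theta_1}\dd t\Big].\label{quad}
\end{equation}

\smallskip\noindent\emph{Step 3: the second adjoint equation.} By (\ref{adj2})
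and (\ref{var}), the process $\chi\ip{Px_1}{x_1}$ starts at $0$ and has drift
\[
\chi\Big[-\ip{D^2\hH\,Mx_1}{Mx_1}
+2\big\langle\big(b_u^\top P+\sigma_u^\top(P\sigma_x+\Lambda)\big)x_1,v\big\rangle
+\ip{P\sigma_uv}{\sigma_uv}\Big].
\]
Its diffusion coefficient is bounded by
$C\chi(|P|+|Q|)(1+|x_1|^2)\in\cM^1$. Adding
$\chi\ip{D^2\hH\,\Theta_1}{\Theta_1}$ to the drift cancels the term quadratic
in $x_1$. By (\ref{sc})(ii) it also cancels the term quadratic in $v$. What
remains is $2\chi\ip{\bS x_1}v$, so (\ref{quad}) is (\ref{int}). \hfill$\Box$

\subsection{The Pointwise Condition}

The last assumption is (A3) of \cite{Z}, with $\bS$ in place of $\bH$.

\begin{description}
\item[(A3)] $\bar u$ and $\chi\bS$ belong to $\mathbb L^{1,2}_{2,\mathbb F}$,
and $\chi\bS$ is essentially bounded.
\end{description}

\begin{theorem}\label{main}
Assume \emph{(A0)--(A3)}, and let the optimal control $\bar u$ be singular in
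the classical sense. Then, a.e.\ on $[0,T]\times\Omega$, every $u\in U$
satisfies
\begin{equation}
\ip{\chi\bS\,b_u(u-\bar u)}{u-\bar u}
+\ip{\nabla(\chi\bS)\,\sigma_u(u-\bar u)}{u-\bar u}
-\ip{\chi\bS\,\sigma_u(u-\bar u)}{\nabla\bar u}\ge0.\label{pt}
\end{equation}
\end{theorem}

\paragraph{Proof.}
The left side is continuous in $u$, and $U$ is separable, so it suffices to
treat one fixed $u\in U$. Put
\[
A=\chi\bS,\qquad w=u-\bar u,\qquad\phi=A^\top w,\qquad
\psi=(\nabla A)^\top w-A^\top\nabla\bar u.
\]
The left side of (\ref{pt}) is then
$\Xi=\ip\phi{b_uw}+\ip\psi{\sigma_uw}\in L^1([0,T]\times\Omega)$. As $A$ and
$w$ are bounded, $\phi(t)\in\mathbb D^{1,2}$ for a.e.\ $t$, with
\begin{equation}
\cD_s\phi(t)=(\cD_sA(t))^\top w(t)-A(t)^\top\cD_s\bar u(t).\label{leib}
\end{equation}

Fix $0<T'<T$ and let $0<h<T-T'$. For a.e.\ $r\in(0,T')$ the event
$F_r=\{\Xi(r)<0\}$ lies in $\mathcal F_r$, so
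$v=1_{F_r}1_{[r,r+h]}w$ is a direction. Its first variation $x_1$ vanishes on
$[0,r]$. It also vanishes off $F_r$, because $1_{F_r}x_1$ solves the same
equation. Since $b_u,\sigma_u\in\cS^2$, (\ref{sde}) gives
$\|x_1\|_{\cS^2}\le C\sqrt h$ uniformly in $r$. By (\ref{int}), (\ref{var}) and
(\ref{dual}),
\begin{align*}
0&\le\int_r^{r+h}\E\ip{\phi(t)}{x_1(t)}\dd t\\
&=\int_r^{r+h}\!\!\int_r^t\E\Big[\ip{\phi(t)}{(b_xx_1+b_uv)(s)}
+\ip{\cD_s\phi(t)}{(\sigma_xx_1+\sigma_uv)(s)}\Big]\dd s\dd t.
\end{align*}
By the Cauchy--Schwarz inequality, the terms containing $x_1(s)$ contribute at
most $C\sqrt h\,(1+\E|\cD_s\phi(t)|^2)$ to the last expectation.

Substitute $s=r+ah$ and $t=r+ch$, divide by $h^2$, and integrate over $r$. Let
$\mu$ be the product of $\mathbb P$ and Lebesgue measure on
$\Omega\times(0,T')\times\{0<a<c<1\}$, a space that does not depend on $h$. We
obtain
\begin{equation}
0\le\int1_{F_r}\Big[\ip{\phi(t)}{(b_uw)(s)}
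+\ip{\cD_s\phi(t)}{(\sigma_uw)(s)}\Big]\dd\mu
+C\sqrt h\int\big(1+|\cD_s\phi(t)|^2\big)\dd\mu.\label{avg}
\end{equation}

Now let $h\downarrow0$. For every $g\in L^2([0,T]\times\Omega)$, continuity of
translations shows that $g(s)$ and $g(t)$ tend to $g(r)$ in $L^2(\mu)$. For
$\varphi=A$ and $\varphi=\bar u$, integrating first in $(\omega,r)$ gives
\[
\int|\cD_s\varphi(t)-\nabla\varphi(s)|^2\dd\mu\le\rho_\varphi(h)\longrightarrow0,
\]
so $\cD_s\varphi(t)\to\nabla\varphi(r)$ in $L^2(\mu)$. The other factors in
(\ref{leib}) are uniformly bounded and converge in measure. Hence
$\cD_s\phi(t)\to\psi(r)$ in $L^2(\mu)$. All four factors in the bracket of
(\ref{avg}) thus converge in $L^2(\mu)$, and the last term of (\ref{avg}) tends
to $0$. The triangle $\{0<a<c<1\}$ has area $\frac12$, so in the limit
\[
0\le\frac12\,\E\int_0^{T'}1_{\{\Xi(r)<0\}}\,\Xi(r)\dd r.
\]
Therefore $\Xi\ge0$ a.e.\ on $(0,T')\times\Omega$, and $T'<T$ was arbitrary.
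\hfill$\Box$

\subsubsection{Example}

The next example shows that $\bS$ cannot be replaced by $\bH$.

\begin{example}\label{ex}
Let $n=k=m=1$, $U=[-1,1]$, $x_0=0$, $G=-1$, $K=1$, and
\[
b=\sigma=\sin u,\qquad f=-\sin u+\sin x\,\sin(z-\sin u),\qquad\Phi(x)=x.
\]
The functions $b$, $\sigma$, $f$, $\Phi_x$ and all their derivatives are
bounded. So (A0) holds, as do (A1) and (A2) in the full form given in \cite{Z}.
For every $(u,\xi)$, the backward equation is solved by $y=x$, $z=\sin u$.
Hence $J\equiv0$, and $(\bar u,\bar\xi)=(0,0)$ is optimal, with $\bar\Theta=0$.

Along this trajectory $f_x=f_y=f_z=0$, so $\chi=1$ and $(p,q)=(1,0)$. Then
$\hH=\sin x\,\sin(z-\sin u)$, whose second-order Taylor polynomial at $0$ is
$x(z-u)$. Also $M=(1,1,0,0)^\top$ and $N=(0,0,1,1)^\top$. It follows that
\[
\hH_u=0,\qquad M^\top D^2\hH\,M=N^\top D^2\hH\,N=0,\qquad(P,Q)=(0,0).
\]
Thus $\bar u$ is singular in the classical sense, and
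\[
\bH=f_{ux}=-1,\qquad\bS=f_{ux}+f_{zx}=0.
\]
Both are constant, so (A3) holds for either one, and all $\nabla$ terms vanish.
With $\bS$, inequality (\ref{pt}) reads $0\ge0$. With $\bH$, as in
\cite[Theorem 21]{Z}, it reads $-u^2\ge0$ for all $u\in[-1,1]$, which is false.
The integral condition \cite[Theorem 15]{Z} fails as well: for $v\equiv1$ we
have $x_1(t)=t+W(t)$ and $\E\int_0^T\chi\bH x_1v\dd t=-T^2/2$.
\end{example}

\section{Concluding remarks}\label{s4}

Under (A0)--(A3), the corrected condition (\ref{pt}) follows from the exact
equation (\ref{key}) and the averaged inequality (\ref{avg}). We close with
three comments on scope.
\begin{itemize}
\item The proof of Theorem \ref{main} uses only (\ref{int}), (A3), the
boundedness of $U$, $b_x$ and $\sigma_x$, and $b_u,\sigma_u\in\cS^2$. It can
therefore also replace the pointwise step in the nonrecursive setting of
\cite{ZZ}.
\item Optimality was used only in $u$, with $\bar\xi$ fixed. The first-order
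condition for $\bar\xi$ and the dynamic programming results of \cite{Z} are
separate statements and are not treated here.
\item We make no claim in the borderline case where (A0) fails and
(\ref{adj2}) nevertheless has a solution.
\end{itemize}

\appendix
\section{Proofs of Lemmas}

\paragraph{Proof of Lemma \ref{der}.}
For a function $g$ of one variable, Taylor's formula at $0$, evaluated at
$\pm1$, gives
\[
|g'(0)|\le2\max_{[-1,1]}|g|+\operatorname{Lip}(g'),\qquad
|g'(0)|+|g''(0)|\le C\Big(\max_{[-1,1]}|g|+\operatorname{Lip}(g'')\Big).
\]
Apply the first inequality to the components of $Df$ and $l_x$ along lines of
unit speed. This bounds $D^2f$, $l_{xx}$ and $l_{xu}$. Apply the second to the
components of $\lambda\mapsto l(t,0,u+\lambda e)$, with $u\in U$ and $|e|=1$.
This bounds $l_u$ and $l_{uu}$ at $x=0$. Both are Lipschitz in $x$, which gives
the linear growth. \hfill$\Box$

\paragraph{Proof of Lemma \ref{est}.}
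Where $v\ne0$ we have $|\bar x|\le L$, so there $l_u(t,\bar x,\cdot)$ and
$l_{uu}(t,\bar x,\cdot)$ are bounded on $U$. In particular $l_uv$ is bounded,
and $x_1\in\cS^\kappa$ by (\ref{sde}). Write
\[
\delta l=\big[l(t,\bar x+\delta x,u^\eps)-l(t,\bar x,u^\eps)\big]
+\big[l(t,\bar x,u^\eps)-l(t,\bar x,\bar u)\big].
\]
This shows that $|\delta l|\le C(|\delta x|+\eps)$, so (\ref{sde}) gives
$\|\delta x\|_{\cS^\kappa}\le C\eps$ for every $\kappa\ge2$. By Lemma
\ref{der}, the first bracket is $l_x\delta x+O(|\delta x|^2+\eps|\delta x|)$
and the second is $\eps l_uv+O(\eps^2)$. This proves (\ref{e1}). Applying
(\ref{sde}) to $\delta x-\eps x_1$, with $g=C(|\delta x|^2+\eps^2)$, proves the
first bound in (\ref{e2}).

Next, $|\delta\Phi|\le|\Phi_x(\bar x(T))|\,|\delta x(T)|+C|\delta x(T)|^2$. By
(A0) and H\"older's inequality this is $O(\eps)$ in $L^{2\alpha}$. In
particular $(u^\eps,\bar\xi)$ is admissible. The pair $(\delta y,\delta z)$
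solves the BSDE with terminal value $\delta\Phi$ and Lipschitz generator
\[
g(t,Y,Z)=f(t,\bar x+\delta x,\bar y+Y,\bar z+Z,u^\eps)-f(t,\bar\Theta).
\]
Since $|g(t,0,0)|\le C(|\delta x|+\eps)$, Lemma \ref{bsde} provides a solution
that is $O(\eps)$ in $\cS^{2\alpha}\times\cM^{2\alpha}$. It equals
$(\delta y,\delta z)$ by uniqueness in $\cS^2\times\cM^2$. \hfill$\Box$

\end{document}
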